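\documentclass[10pt,conference]{ieeeconf}
\IEEEoverridecommandlockouts
\let\proof\relax\let\endproof\relax
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Nc}{\operatorname{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks[4]

\begin{document}
\title{\bf \LARGE Network-Independent Step Sizes in Aggregative Games: The Exact Heterogeneity Threshold for Linearly Convergent Oblivious Methods}
\author{Claude}
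\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fixed-step algorithms for distributed equilibrium seeking are usually tuned with the algebraic connectivity $\lambda_2$ of the communication graph. A demand response algorithm of Chen, Scherpen and Monshizadeh avoids this under a bound on cost heterogeneity, which makes a certain local operator monotone. We show that this monotonicity marks an exact threshold. We consider strongly monotone aggregative games with polyhedral constraints and sector-bounded local mappings. The methods are oblivious: anonymous agents combine gradient, proximal, projection and consensus steps linearly, with coefficients scheduled without knowledge of the graph. If the local operator is monotone throughout the sector for some gain, one such method converges on every connected undirected graph at a linear rate of order $\sqrt{\lambda_2}/\log^2(8/\lambda_2)$. Otherwise, every oblivious method that solves all these games at a linear rate on one fixed tree diverges exponentially for one of them on some tree, whatever its memory and schedule. The counterexamples are affine, with two-dimensional actions, equality constraints, and strategy sets that are unbounded or single points. For the scalar bidding game, with such constraints and sets allowed, we prove the same threshold among stationary oblivious methods with one gradient evaluation per iteration.
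\end{abstract}

\section{Introduction}
Aggregators in a demand response market can compute their equilibrium bids without a coordinator, by exchanging estimates of the average bid and of the congestion multipliers with their neighbours. The step sizes of such a protocol must nevertheless be chosen by someone. If the safe choice depends on a global property of the communication network, then coordination is needed before the protocol starts, and again whenever the network grows.

For strongly monotone games, this dependence is the rule. The fixed-step algorithms in \cite{pavel,gadjov,fast,carnevale} require a gain or step size determined by the algebraic connectivity $\lambda_2$, or by a similar measure of mixing. It can be avoided with vanishing step sizes \cite{koshal,belgioioso} or with adaptive gains in continuous time \cite{adaptive}, for which those works prove asymptotic convergence. In contrast, network-independent fixed step sizes are available for sums of convex functions \cite{nids} and of monotone operators \cite{tam}. For optimization, the best rate has order $\sqrt{\lambda_2}$ and is attained with polynomials tuned to $\lambda_2$ \cite{scaman}. The accelerated averaging method of \cite{berthier} is tuned to the spectral dimension instead.

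Two works on aggregative games stand apart. Shakarami, De Persis and Monshizadeh \cite{shakarami} obtain convergence from local conditions in games without coupling constraints. Chen, Scherpen and Monshizadeh \cite{chen} treat a bidding game with line constraints and quadratic costs, and their step sizes do not involve $\lambda_2$. Their proof needs a common gain $\kappa$ for which every local operator
\begin{equation}\label{eq_lift}
(\beta_n,\sigma_n)\mapsto\big(f_n(\beta_n,\sigma_n),\ \kappa(\sigma_n-\beta_n)\big)
\end{equation}
is cocoercive. Here $f_n$ is the partial gradient of aggregator $n$, $\beta_n$ its bid and $\sigma_n$ its estimate of the average bid. To secure this they assume
\begin{equation}\label{eq_threshold}
\sqrt{\mu_{\max}}-\sqrt{\mu_{\min}}\le 2\gamma,
\end{equation}
where $\mu_{\min},\mu_{\max}$ measure the curvature of the costs and $\gamma$ is a market constant. This leaves open whether a better algorithm, with momentum, inner loops or time-varying steps, could dispense with both $\lambda_2$ and the heterogeneity bound.

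We settle this question for linear convergence of \emph{oblivious} methods (Definition~\ref{def_method}), on sector-bounded classes of strongly monotone games with polyhedral constraints. Our contributions are the following.
\begin{itemize}
\item If no $\kappa$ makes \eqref{eq_lift} monotone on the class, then no oblivious method converges linearly on all graphs. Linear convergence on one fixed tree forces exponential divergence on some tree. A method that avoids divergence whenever $\lambda_2\ge\epsilon$ has worst-case rate $O(\sqrt\epsilon)$ even on the fixed tree (Theorem~\ref{thm_necessity}). This is the main result.
\item If some $\kappa$ does, then one oblivious method converges on all connected graphs at a rate of order $\sqrt{\lambda_2}/\log^2(8/\lambda_2)$, with a constant independent of the graph (Theorem~\ref{thm_convergence}). Nonlinear mappings and vector actions are allowed.
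\item For the scalar bidding game with convex costs, \eqref{eq_threshold} is necessary and sufficient among stationary oblivious methods with one gradient evaluation per iteration (Theorem~\ref{thm_bidding}).
\end{itemize}
The negative results use equality constraints and strategy sets that are unbounded or single points. Theorem~\ref{thm_necessity} also uses two-dimensional actions and local Jacobians that need not be symmetric. Methods that adapt their gains to observed values, or that use agent identities, are not covered. The closest impossibility results we know concern uncoupled dynamics \cite{hart} and the instability of fixed-gain higher-order consensus in growing networks \cite{tegling}. Neither treats equilibrium seeking with communication.

Section II states the problem, and Section III defines the classes of games. Sections IV and V prove sufficiency and necessity. Section VI returns to demand response, and Section VII concludes.

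\subsection{Notation}
For $y=\col(y_n)_{n\in\mathcal N}$, $\av(y)$ is the average of the blocks, $\Pi y=\one\otimes\av(y)$ and $\Pi_\perp=I-\Pi$. An $N\times N$ matrix acts on stacked vectors blockwise. We identify $\R^2$ with $\C$, and a bar denotes conjugation. The growth exponent of a sequence is $\chi(a_t)=\limsup_{t\to\infty}t^{-1}\log|a_t|$. The letter $C$ denotes constants that may change from line to line.

\subsection{Operator theory}
We write $\proj_\Omega$ and $\Nc_\Omega$ for the projection onto a closed convex set $\Omega$ and for its normal cone. A mapping $F$ is $\nu$-strongly monotone if $\langle F(y)-F(y'),y-y'\rangle\ge\nu\|y-y'\|^2$ for all $y,y'$, and monotone if this holds with $\nu=0$. The problem $\mathrm{VI}(K,F)$ is to find $y$ with $0\in F(y)+\Nc_K(y)$. We use Robinson's theorem \cite{robinson}: if the graph of $\mathcal M$ is a finite union of polyhedra and $\mathcal M^{-1}(0)\ne\emptyset$, then there are $\Gamma_0,r_0>0$ such that $\dist(y,\mathcal M^{-1}(0))\le\Gamma_0\|r\|$ whenever $r\in\mathcal M(y)$ and $\|r\|\le r_0$.

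\section{Problem Statement}
In the scheme of \cite{chen}, the aggregators $n\in\mathcal N=\{1,\dots,N\}$ submit bids $\beta_n$ to cover a deficit $r$. The price is $p=(r-\one^\top\beta)/(\alpha N)$, with $\alpha>0$. Aggregator $n$ provides the load adjustment $x_n=\beta_n+\alpha p$ and minimizes $C_n(x_n)-px_n$, subject to a bid interval and to shared linear constraints on $x$. The derivative of this objective with respect to $\beta_n$ is $f_n(\beta_n,\av(\beta))$, where
\begin{equation}\label{eq_bidding}
\begin{gathered}
f_n(\beta_n,\sigma)=\varphi_n(\beta_n-\sigma)+\gamma^2\sigma,\qquad \gamma^2=\tfrac{N-1}{\alpha N},\\
\varphi_n(y)=\tfrac{N-1}{N}C_n'\big(y+\tfrac rN\big)+\tfrac{y}{\alpha N}-\tfrac{(N-2)r}{\alpha N^2}.
\end{gathered}
\end{equation}

We work with the general form of this problem. Agent $n$ has a polyhedron $\Omega_n\subseteq\R^q$, a mapping $f_n:\R^q\times\R^q\to\R^q$, a matrix $A_n\in\R^{M\times q}$ scaled so that $\|A_n\|\le1$, and a vector $d_n\in\R^M$. Let $\Lambda=\R^{M_1}\times\R_+^{M-M_1}$, with polar cone $\Lambda^\circ$, and put
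\begin{align*}
F(\beta)&=\col\big(f_n(\beta_n,\av(\beta))\big)_{n\in\mathcal N},\\
K&=\Big\{\beta\in\textstyle\prod_n\Omega_n\ \Big|\ \sum_n(A_n\beta_n-d_n)\in\Lambda^\circ\Big\}.
\end{align*}
Thus the first $M_1$ coupling constraints are equalities. A variational generalized Nash equilibrium (v-GNE) is a solution $\beta^*$ of $\mathrm{VI}(K,F)$. We do not require $f_n$ to be a gradient. When $q>1$, each coordinate of $\beta_n$ may belong to a separate player at node $n$, whose cost is a primitive of the corresponding component of $F$ in that coordinate.

The agents communicate over a connected undirected graph with weights $w_{nn'}$ and Laplacian $L$. We always assume $\|L\|\le1$, which holds if each agent's weights sum to at most $1/2$. The smallest positive eigenvalue of $L$ is $\lambda_2$. The next definition adapts the notion of an oblivious method \cite{arjevani} to networks.

\begin{definition}\label{def_method}
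An \emph{oblivious method} runs in rounds $t=1,2,\dots$. Agent $n$ starts with $d_n$ and its initial values, and may store any number of vectors. In each round, all agents execute the same finite list of instructions of the following types.
\begin{itemize}
\item Form a real linear combination of stored vectors, multiply one by $A_n$ or $A_n^\top$, or project one onto $\Omega_n$ or $\Lambda$.
\item At most once, call the oracle: for stored $y,y'$, compute $f_n(y,y')$ or $(\mathrm{Id}+\tau f_n(\cdot,y'))^{-1}(y)$ with $\tau>0$.
\item At most once, communicate: for any number of stored vectors $y_n$, compute $\sum_{n'}w_{nn'}(y_n-y_{n'})$.
\end{itemize}
One stored vector is then designated as the output $\beta_n^t$. The instructions depend only on $t$, $N$ and the dimensions $q,M,M_1$. Their coefficients may also depend on the agent's own $(A_n,\Omega_n)$.

The method is \emph{stationary} if it repeats one fixed block of rounds on a state consisting of finitely many vectors, and updates its output once per block. The state is initialized linearly from $d_n$, the initial values, and $f_n$ at those values. It is \emph{single-call} if the block contains only one oracle call, and that call is an evaluation of $f_n$.
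\end{definition}

With fixed common step sizes, the algorithms of \cite{chen,gadjov} are stationary and single-call. Extragradient steps, momentum, prescheduled restarts, vanishing steps and growing numbers of consensus rounds all fit the definition.

The \emph{rate} of a method on a game and a graph is $-\chi(\|\beta^t-\beta^*\|)$, for zero initial values. The method \emph{converges linearly} if the rate is positive. It \emph{diverges exponentially} if the rate is negative, that is, if the error grows exponentially along a subsequence.

\section{Game formulation}
Fix real numbers $\mu_0,\ell_0$ and finitely many real pairs $(g_j,h_j)$. Put $\rho(\xi,\eta)=\sum_j\|g_j\xi+h_j\eta\|$. The \emph{sector} $\mathcal C$ consists of all mappings $f$, in all dimensions $q$, whose increments satisfy
\begin{equation}\label{eq_sector}
\|\Delta f-\mu_0\Delta\beta-\ell_0\Delta\sigma\|\le\rho(\Delta\beta,\Delta\sigma).
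\end{equation}
Here $(\mu_0,\ell_0)$ describes a nominal agent, and $\rho$ bounds the heterogeneity. With $g_\Sigma=\sum_j|g_j|$ and $h_\Sigma=\sum_j|h_j|$, we assume
\[
\nu_0:=\min\{\mu_0-g_\Sigma,\ \mu_0+\ell_0\}>0,
\]
and we fix any $\nu\in(0,\nu_0)$. A game is \emph{admissible} if $N\ge2$, every $f_n$ is in $\mathcal C$, $F$ is $\nu$-strongly monotone on $\R^{Nq}$, and $K\neq\emptyset$. It then has a unique v-GNE \cite[Theorem 2.3.3]{facchinei}. Methods may be designed with full knowledge of $\mathcal C$ and $\nu$.

Define
\begin{align*}
\Psi_\kappa(\xi,\eta)={}&\mu_0\|\xi\|^2+\ell_0\langle\xi,\eta\rangle-\|\xi\|\rho(\xi,\eta)\\
&+\kappa\langle\eta-\xi,\eta\rangle .
\end{align*}
The threshold condition is
\begin{equation}\tag{M}\label{eq_M}
\Psi_\kappa\ge0\ \text{ on }\R^2\times\R^2\ \text{ for some }\kappa>0 .
\end{equation}
Any two vectors lie in a plane, and in the plane the worst increment allowed by \eqref{eq_sector} is attained by a complex-linear member of $\mathcal C$. Hence \eqref{eq_M} says precisely that one $\kappa>0$ makes \eqref{eq_lift} monotone for all $f_n\in\mathcal C$.

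If the slopes of $\varphi_n$ lie in $[\mu_{\min},\mu_{\max}]\subset(0,\infty)$, then \eqref{eq_bidding} belongs to the \emph{bidding sector}
\begin{equation}\label{eq_bidsector}
\begin{gathered}
\mu_0=\tfrac12(\mu_{\max}+\mu_{\min}),\qquad \ell_0=\gamma^2-\mu_0,\\
\rho(\xi,\eta)=\tfrac12(\mu_{\max}-\mu_{\min})\|\xi-\eta\|,
\end{gathered}
\end{equation}
for which $\nu_0=\min\{\mu_{\min},\gamma^2\}$.

\begin{lemma}\label{lem_examples}
(i) For the bidding sector, $\Psi_\kappa\ge0$ on $\R^2\times\R^2$ if and only if $\Psi_\kappa\ge0$ on $\R\times\R$, and if and only if
\begin{equation}\label{eq_window}
(\sqrt\kappa-\gamma)^2\le\mu_{\min},\qquad\mu_{\max}\le(\sqrt\kappa+\gamma)^2 .
\end{equation}
Hence \eqref{eq_M} is equivalent to \eqref{eq_threshold}. If \eqref{eq_threshold} is strict, every game from this sector is strongly monotone.

(ii) If $\ell_0=0$ and $\rho(\xi,\eta)=g\|\xi\|+h\|\eta\|$ with $g,h\ge0$, then \eqref{eq_M} is equivalent to $h\le\mu_0-g$.
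\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

\section{Algorithm design}
\subsection{Algorithm description}
Throughout this section the game is admissible and \eqref{eq_M} holds with gain $\kappa$. Agent $n$ holds $u_n=(\beta_n,\sigma_n,\lambda_n)$, where $\lambda_n$ estimates the multiplier, and an auxiliary vector $z_n\in\R^{q+M}$. Let
\[
T_n(u_n)=\begin{bmatrix}f_n(\beta_n,\sigma_n)+A_n^\top\lambda_n\\ \kappa(\sigma_n-\beta_n)\\ d_n-A_n\beta_n\end{bmatrix}
\]
and $T(u)=\col(T_n(u_n))_{n\in\mathcal N}$. Put $U=\prod_n(\Omega_n\times\R^q\times\Lambda)$ and $Eu=\col(\sigma_n,\lambda_n)_{n\in\mathcal N}$. For a symmetric $N\times N$ matrix $W$ with
\begin{equation}\label{eq_W}
\vartheta\Pi_\perp\preceq W\preceq\Pi_\perp,\qquad\vartheta>0,
\end{equation}
we use the following instance of Popov's method \cite{popov}:
\begin{equation}\label{eq_iteration}
\begin{aligned}
\tilde u^+&=\proj_U[u-\tau(T(\tilde u)+E^\top\tilde z)],\\
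\tilde z^+&=z+\tau WE\tilde u,\\
u^+&=\proj_U[u-\tau(T(\tilde u^+)+E^\top\tilde z^+)],\\
z^+&=z+\tau WE\tilde u^+ .
\end{aligned}
\end{equation}
The step size is $\tau=1/(4\Theta)$, where $\Theta=\mu_0+|\ell_0|+g_\Sigma+h_\Sigma+2\kappa+2$. The iteration starts from $u=\tilde u=u^0$, which is arbitrary, and $z=\tilde z=0$.

With $W=L$ this is a stationary single-call method, since $T(\tilde u^+)$ is reused in the next step. To accelerate it, define
\[
S_0=L,\quad S_{i+1}=4S_i(I-S_i),\quad W_i=I-\prod_{j=0}^{i-1}(I-S_j).
\]
The matrix $W_i$ is a polynomial of degree $2^i-1$ in $L$, so a step with $W=W_i$ takes at most $2^{i+1}$ rounds. Algorithm~\ref{alg} divides its time among the levels $i$, in the spirit of universal restart schedules \cite{luby}. A sweep fits into $B$ rounds because $\sum_i1/(2i^2)<1$.

\begin{algorithm}
\caption{Network-Independent v-GNE Seeking}\label{alg}
For $B=1,2,4,\dots$, use the next $B$ rounds for one sweep.
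\par\textbf{Initialization:} Set $u=\tilde u=u^0$ and $z=\tilde z=0$.
\par\textbf{Sweep:} For $i=B,B-1,\dots,1$, perform $\lfloor B/(i^22^{i+2})\rfloor$ steps of \eqref{eq_iteration} with $W=W_i$.
\par\textbf{Output:} $\beta^t$ is the $\beta$-component of $u$ at the end of the last completed sweep.
\end{algorithm}

\subsection{Steady-state analysis}
The variables $z$ and $\tilde z$ remain in $Z=\{z\mid\Pi z=0\}$. For $\omega=(u,z)$ with $z\in Z$, define
\[
\mathcal M(\omega)=\big(T(u)+E^\top z+\Nc_U(u),\ -\Pi_\perp Eu\big),
\]
and let $\mathcal S=\mathcal M^{-1}(0)$. Neither depends on the graph.

\begin{theorem}\label{thm_steady}
For every $W$ satisfying \eqref{eq_W}, a state with $\tilde\omega=\omega$ and $z\in Z$ is a steady state of \eqref{eq_iteration} if and only if $\omega\in\mathcal S$. The set $\mathcal S$ is nonempty, and each of its points has $\beta=\beta^*$ and $\sigma=\Pi\beta^*$.
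\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

\subsection{Convergence analysis}
As in \cite{tseng}, the linear rate comes from an error bound. The bound for $\mathcal M$ does not involve the graph.

\begin{lemma}\label{lem_error}
For every $\hat\delta\ge0$ there is $\Gamma(\hat\delta)$ such that $\dist(\omega,\mathcal S)\le\Gamma(\hat\delta)\|r\|$ whenever $r\in\mathcal M(\omega)$ and $\dist(\omega,\mathcal S)\le\hat\delta$. Without coupling constraints, $\Gamma$ depends only on $\mathcal C,\nu,\kappa$. If $\Omega_n=\R^q$, $\Lambda=\R^M$ and $\frac1N\sum_nA_nA_n^\top\succeq a^2I$ with $a>0$, it depends only on these and on $a$.
\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

Let $\|\omega\|_W^2=\|u\|^2+\langle z,W^{-1}z\rangle$, with the inverse taken on $Z$. Let $\dist_W$ be the associated distance, and put
\[
V_W=\dist_W^2(\omega,\mathcal S)+\tfrac12\|\omega-\tilde\omega\|_W^2 .
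\]

\begin{lemma}\label{lem_step}
Under \eqref{eq_W}, a step of \eqref{eq_iteration} never increases $V_W$. If $9V_W\le\hat\delta^2$, it multiplies $V_W$ by at most $1-\frac14(1+6\Theta\Gamma(\hat\delta)/\vartheta)^{-2}$.
\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

\begin{theorem}\label{thm_convergence}
Assume \eqref{eq_M}. Consider any admissible game, any connected graph and any $u^0$, and let $\delta_0=\dist((u^0,0),\mathcal S)$.

(i) The iteration \eqref{eq_iteration} with $W=L$ converges linearly to $\beta^*$.

(ii) Algorithm~\ref{alg} satisfies, for all $t\ge1$,
\[
\|\beta^t-\beta^*\|\le\frac{4\delta_0}{\lambda_2}\exp\Big(-\frac{c\sqrt{\lambda_2}\;t}{\log_2^2(8/\lambda_2)}\Big),
\]
where $c=\frac1{96}(1+12\Theta\Gamma(6\delta_0))^{-2}$ is independent of the graph.
\end{theorem}
\begin{proof}
Part (i) follows from Lemma~\ref{lem_step} with $\vartheta=\lambda_2$.

For (ii), consider an eigenvalue $s=\sin^2\phi>0$ of $L$. The corresponding eigenvalue of $S_j$ is $\sin^2(2^j\phi)$, and that of $I-W_i$ is the Fej\'er kernel
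\[
\prod_{j<i}\cos^2(2^j\phi)=\frac{\sin^2(2^i\phi)}{4^i\sin^2\phi}\le\frac1{4^is}.
\]
Hence $L\preceq W_i\preceq\Pi_\perp$ and $W_i\succeq(1-4^{-i}/\lambda_2)\Pi_\perp$. Moreover,
\[
W_{i+1}\preceq W_i+S_i\preceq W_i+4S_{i-1}\preceq5W_i .
\]
If $W\preceq bW'$ with $b\ge1$, then $V_{W'}\le bV_W$.

Let $i^*$ be the least positive integer with $4^{i^*}\lambda_2\ge2$, so that $4^{i^*}<8/\lambda_2$. Follow a sweep through the levels from $\max\{B,i^*\}$ down to $1$, including those with no steps. Initially $V_{\Pi_\perp}=\delta_0^2$. Entering a level $i\ge i^*$ multiplies $V$ by at most $(1-\frac124^{i^*-i})^{-1}$, and the product of these factors is at most $3$. Thus $V\le3\delta_0^2$ throughout level $i^*$, where $\vartheta=1/2$. By Lemma~\ref{lem_step}, each step there multiplies $\sqrt V$ by at most $e^{-12c}$. The remaining levels multiply $V$ by at most $5^{i^*-1}\le4/\lambda_2^2$.

The last sweep completed by round $t$ has $B>t/4$. It therefore makes at least $t\sqrt{\lambda_2}/(12\log_2^2(8/\lambda_2))-1$ steps at level $i^*$. Since $2\sqrt3\,e^{12c}\le4$, the bound follows.
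\end{proof}

\section{Necessity of the threshold}
Assume now that \eqref{eq_M} fails. We first build a group of agents whose own game becomes singular at one value of a parameter $\zeta$. A method that solves this game linearly for small $\zeta$ must grow exponentially for some other $\zeta$. That game need not be admissible, so we then hide the group in a large admissible game and show that the growth survives.

\subsection{A singular cell}
\begin{lemma}\label{lem_cell}
If \eqref{eq_M} fails, there are $m\ge3$ and $\xi\in\C^m$ with $\xi_1=0$, $\av(\xi)=1$ and
\[
0<D_0:=\mu_0\|\xi\|^2+m\ell_0<D_1:=\sum_n|\xi_n|\rho(\xi_n,1).
\]
If no $\kappa>0$ makes $\Psi_\kappa\ge0$ on $\R\times\R$, then $\xi$ can be taken real.
\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

Choose $e_{nj}$ with $|e_{nj}|=1$ and $\bar\xi_ne_{nj}(g_j\xi_n+h_j)\ge0$. For complex $|\zeta|\le1$, the \emph{cell} consists of $m$ agents with actions in $\C$ and
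\begin{equation}\label{eq_cell}
f_n(y,y')=\mu_0y+\ell_0y'-\zeta\sum_je_{nj}(g_jy+h_jy')-\frac{\xi_n}{\|\xi\|^2}.
\end{equation}
These mappings belong to $\mathcal C$. We write $\mu_n(\zeta)$ and $\ell_n(\zeta)$ for their coefficients of $y$ and $y'$. Let $\Omega_1=\{0\}$, let $\Omega_n=\C$ for $n>1$, and let $d_n=0$. The coupling constraints are equalities, and the $A_n$ are the columns of a matrix with orthonormal rows and kernel $\operatorname{span}\{\xi,\one\}$.

The feasible set is the line $\C\xi$. Moreover, $\sum_n\bar\xi_nf_n(y\xi_n,y)=yD(\zeta)-1$, where $D(\zeta)=D_0-\zeta D_1$. The v-GNE of the cell is therefore
\begin{equation}\label{eq_pole}
\xi/D(\zeta),\quad\text{with a pole at }\zeta^*=D_0/D_1\in(0,1).
\end{equation}
The agents of a cell communicate along the path $1,\dots,m$, with weights $1/6$ and Laplacian $L_c$. We call agent $1$ the root.

\subsection{Two admissible games}
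Fix an integer $R\ge3$ with $(|\ell_0|+h_\Sigma)\sqrt{2/R}\le\nu_0-\nu$, and let $N_0=Rm$. Fix $\zeta_0\in(0,1)$ with $\zeta_0(g_\Sigma+h_\Sigma)\le\nu_0-\nu$.

The \emph{replicated game} $\mathcal G^0_\zeta$ consists of $R$ copies of the cell. Its graph $G_0$ joins their roots in a path with weights $1/6$.

The \emph{diluted game} $\mathcal G^k_\zeta$, for $k\ge1$, has $kN_0$ agents, arranged in two arms of $k$ cells each and a tail. Tail agents have $f_n(y,y')=\mu_0y+\ell_0y'$, $\Omega_n=\C$, $A_n=0$ and $d_n=0$. They form a path with weights $1/6$, one end of which is the hub. In the graph $G_{k,w}$, the roots of each arm lie on a path starting at the hub, with weights $w\in(0,1/6]$. In the $j$th cell of an arm, the constant terms of \eqref{eq_cell} are multiplied by $\pm v_j$, with opposite signs in the two arms. Here
\[
v_j=\sin\frac{j\pi}{2k+1},\quad\text{and we put}\quad s_k=4\sin^2\frac{\pi}{4k+2}.
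\]
Note that $s_1=1$. All these graphs are trees of maximum degree three, and they satisfy $\|L\|\le1$.

Given an oblivious method, run its instructions for $N=N_0$ on a single cell, with $L_c+s\diag(1,0,\dots,0)$ in place of the Laplacian. Denote the output by $\beta^t(\zeta,s)$ and its average by $y^t(\zeta,s)$. Every instruction is complex-affine, and each round communicates at most once. Hence $y^t$ is a polynomial of degree at most $t$ in $s$.

\begin{lemma}\label{lem_embed}
(i) For $|\zeta|\le\zeta_0$, the game $\mathcal G_\zeta^0$ is admissible. In each cell, its v-GNE is $\xi/D(\zeta)$ and the output on $G_0$ is $\beta^t(\zeta,0)$.

(ii) For $|\zeta|\le1$, the game $\mathcal G^k_\zeta$ is admissible. If $k=1$, or if the method does not depend on $N$, the output on $G_{k,w}$ in the $j$th cell of an arm is $\pm v_j\beta^t(\zeta,ws_k)$.
\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

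\subsection{Divergence analysis}
The next lemma is a form of Leja's classical polynomial lemma. It lets us pass from connected graphs to the disconnected limit $s=0$ without assuming any uniformity in the graph. Let $\mathfrak g$ be the Green function of $\C\setminus[a,b]$ with pole at infinity, extended by zero to $[a,b]$. It is continuous, and for $0<a\le b/4$,
\begin{equation}\label{eq_green}
\mathfrak g(0)=\log\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}\le3\sqrt{a/b}.
\end{equation}

\begin{lemma}\label{lem_leja}
Let $P_t$ be complex polynomials of degree at most $dt$, and let $\theta\in\R$. Suppose $\chi(P_t(s))\le\theta$ for every $s\in[a,b]$, where $a<b$. Then for each $\delta>0$ there is $C$ such that $|P_t(s)|\le Ce^{(\theta+\delta+d\mathfrak g(s))t}$ for all $s\in\C$ and $t\ge1$.
\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

Let $E_t(\zeta)=1-D(\zeta)y^t(\zeta,0)$ be the relative error of the isolated cell. By Lemma~\ref{lem_embed}(i), for $|\zeta|\le\zeta_0$ the rate on $(\mathcal G_\zeta^0,G_0)$ is at most $-\chi(E_t(\zeta))$. On the other hand, $E_t(\zeta^*)=1$ for all $t$.

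\begin{lemma}\label{lem_pole}
There is $C_1$, depending only on $\zeta^*$ and $\zeta_0$, with the following property. If $0\le\theta<\infty$ and $\chi(y^t(\zeta,0))\le\theta$ for all $|\zeta|\le1$, then $\chi(E_t(\zeta))\ge-C_1\theta$ for some $|\zeta|\le\zeta_0$.
\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

We can now prove the main result. Only the affine games $\mathcal G^0_\zeta$ and $\mathcal G^k_\zeta$, which have $q=2$, are needed in its hypotheses and conclusions.

\begin{theorem}\label{thm_necessity}
Suppose \eqref{eq_M} fails. There are a tree $G_0$ on $N_0$ nodes and constants $C,\epsilon_0>0$, depending only on $\mathcal C$ and $\nu$, such that the following holds for every oblivious method.

(i) If it converges linearly on $G_0$ for all admissible games, then it diverges exponentially for some admissible game on some tree with $N_0$ nodes.

(ii) If, in addition, it does not depend on $N$, then it diverges exponentially for some admissible game on a tree of maximum degree three with all weights in $[1/7,1/6]$. If it is also stationary, all weights can be taken equal to $1/6$.

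(iii) Let $0<\epsilon\le\epsilon_0$. If the method does not diverge exponentially for any admissible game on any graph with $N_0$ nodes and $\lambda_2\ge\epsilon$, then its rate on $G_0$ is at most $C\sqrt\epsilon$ for some admissible game.
\end{theorem}
\begin{proof}
(i) The hypothesis gives $\chi(E_t(\zeta))<0$ for all $|\zeta|\le\zeta_0$. By Lemma~\ref{lem_pole} with $\theta=0$, there is $|\zeta|\le1$ with
\begin{equation}\label{eq_growth}
\chi(y^t(\zeta,0))>0 .
\end{equation}
We claim that every interval $(0,b]$ contains an $s$ with $\chi(y^t(\zeta,s))>0$. Otherwise, Lemma~\ref{lem_leja} and \eqref{eq_green} give $\chi(y^t(\zeta,0))\le3\sqrt{a/b}$ for all small $a>0$, contrary to \eqref{eq_growth}. Take $b=1/6$. By Lemma~\ref{lem_embed}(ii), the method diverges exponentially on $(\mathcal G^1_\zeta,G_{1,s})$.

(ii) Since $s_k\to0$ and $s_{k+1}/s_k\to1$, the intervals $[s_k/7,s_k/6]$ cover some $(0,b]$. The claim above and Lemma~\ref{lem_embed}(ii) give the first assertion.

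For a stationary method, $y^t(\zeta,s)$, sampled once per block, satisfies a linear recurrence whose order is independent of $s$. Suppose $\chi(y^t(\zeta,s_k/6))\le0$ for all $k$. Each of these sequences then satisfies a recurrence of that order whose monic characteristic polynomial has all its roots in the closed unit disc. Such polynomials form a compact set. Letting $k\to\infty$, we find that $y^t(\zeta,0)$ also satisfies such a recurrence, which contradicts \eqref{eq_growth}.

(iii) Let $\lambda_\circ$ be the algebraic connectivity of $G_{1,1/6}$, and let $\epsilon_0=\lambda_\circ/4$. Comparing Laplacians shows that $G_{1,w}$ has $\lambda_2\ge6w\lambda_\circ$. Hence $\chi(y^t(\zeta,s))\le0$ for all $|\zeta|\le1$ and $s\in[\epsilon/(6\lambda_\circ),1/6]$. Lemma~\ref{lem_leja} gives $\chi(y^t(\zeta,0))\le3\sqrt{\epsilon/\lambda_\circ}$, and Lemma~\ref{lem_pole} completes the proof.
\end{proof}

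Theorems~\ref{thm_convergence} and \ref{thm_necessity} together give the threshold.

\begin{corollary}
Some oblivious method converges linearly for all admissible games on all connected graphs if and only if \eqref{eq_M} holds. In that case a stationary single-call method that does not depend on $N$ does so.
\end{corollary}

Since $\nu<\nu_0$ was arbitrary, the obstruction does not come from games that are nearly non-monotone.

\section{Case study}
We return to the scalar game \eqref{eq_bidding}, which we study analytically. Fix $\gamma>0$, $0<\mu_{\min}\le\mu_{\max}$ and $0<\nu<\min\{\mu_{\min},\gamma^2\}$. A \emph{bidding game} is a feasible, $\nu$-strongly monotone game of the form \eqref{eq_bidding} with the following data. The number $N\ge2$ is arbitrary and $\alpha=(N-1)/(N\gamma^2)$. The costs are differentiable and convex, with the slopes of $\varphi_n$ in $[\mu_{\min},\mu_{\max}]$. The bid intervals are closed, and may be unbounded or single points. The coupling constraints are linear equalities or inequalities on the load adjustments. Equalities model congested lines, and a single point models a saturated bid.

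\begin{theorem}\label{thm_bidding}
Some stationary single-call method converges linearly for all bidding games on all connected graphs if and only if $\sqrt{\mu_{\max}}-\sqrt{\mu_{\min}}\le2\gamma$. If this fails, there is a tree $G_0$ such that every such method that converges linearly for all bidding games on $G_0$ diverges exponentially for some bidding game with quadratic costs on some tree.
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

For an example, take $\gamma=\mu_{\min}=1$, so that the threshold is $\mu_{\max}=9$. Form a cell from one saturated aggregator with $\xi_1=0$, $j+1$ flexible aggregators with slope $1$ and $\xi_n=2$, and $3j$ stiff aggregators with slope $\mu_{\max}$ and $\xi_n=2/3$. Then $\av(\xi)=1$ and
\[
D_0-D_1=4+\tfrac23j(9-\mu_{\max}).
\]
This is negative for large $j$ exactly when $\mu_{\max}>9$. For $\mu_{\max}=16$, a cell of six aggregators suffices.

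The threshold also gives the utility company a design rule. Since $\varphi_n'/\gamma^2=\alpha C_n''+1/(N-1)$, condition \eqref{eq_threshold} holds strictly whenever $0\le C_n''\le4/\alpha$, for any $N$. By Lemma~\ref{lem_examples}, the game is then strongly monotone, and Theorem~\ref{thm_convergence} applies whenever it is feasible. The sufficient condition for strong monotonicity in \cite{chen2} requires a curvature bound below $2/(\alpha(N-1))$.

\section{Conclusion}
For oblivious methods on sector-bounded strongly monotone games, network-independent linear convergence is possible exactly when the local operator of \cite{chen} can be made monotone. Up to the threshold, the rate $\sqrt{\lambda_2}$ is attained within a squared logarithm. Beyond it, safety on poorly connected graphs slows a method down on a fixed graph. Our results leave open the threshold for scalar bidding games under time-varying or multi-call methods, and for gains tuned to each agent's own cost.

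\appendix

\begin{proof}[Proof of Lemma~\ref{lem_examples}]
(i) Put $e=\xi-\eta\in\C$. Then $\Psi_\kappa(\xi,\eta)$ is the minimum of
\[
(\re\mu)|e|^2+\re[(\mu+\gamma^2-\kappa)e\bar\eta]+\gamma^2|\eta|^2
\]
over $\mu$ in the disc with diameter $[\mu_{\min},\mu_{\max}]$. For real $\xi,\eta$, real $\mu$ suffice. This form is nonnegative if and only if $|\mu+\gamma^2-\kappa|^2\le4\gamma^2\re\mu$, that is,
\[
|\mu-\gamma^2-\kappa|\le2\gamma\sqrt\kappa .
\]
For real $\mu$, the criterion is the same for real and for complex arguments. Both discs are centred on the real axis, so both versions reduce to \eqref{eq_window}.

From \eqref{eq_window} we get $\sqrt{\mu_{\max}}\le\sqrt\kappa+\gamma\le\sqrt{\mu_{\min}}+2\gamma$. Conversely, under \eqref{eq_threshold} take $\sqrt\kappa=\sqrt{\mu_{\min}}+\gamma$. If \eqref{eq_threshold} is strict, a slightly smaller $\kappa$ makes \eqref{eq_window} strict, so $\Psi_\kappa(\xi,\eta)\ge\nu'\|\xi\|^2$ for some $\nu'>0$. Sum this over $n$ with $\xi=\Delta\beta_n$ and $\eta=\av(\Delta\beta)$. The terms containing $\kappa$ cancel, so $F$ is $\nu'$-strongly monotone.

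(ii) For given norms, $\Psi_\kappa$ is smallest when $\xi$ and $\eta$ are aligned. Hence $\Psi_\kappa\ge0$ if and only if $(h+\kappa)^2\le4(\mu_0-g)\kappa$. This implies $h\le\mu_0-g$, and in that case $\kappa=\mu_0-g$ works.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_steady}]
The argument follows \cite{chen,gadjov}. The first assertion holds because $W$ and $\Pi_\perp$ have the same kernel. Since all constraints are polyhedral, $\beta$ is a v-GNE if and only if, for some $\hat\lambda\in\R^M$ and all $n$,
\begin{gather*}
0\in f_n(\beta_n,\av(\beta))+A_n^\top\hat\lambda+\Nc_{\Omega_n}(\beta_n),\\
\textstyle\sum_n(A_n\beta_n-d_n)\in\Nc_\Lambda(\hat\lambda).
\end{gather*}
At a zero of $\mathcal M$, the $\sigma_n$ agree and so do the $\lambda_n$. Summing the $\sigma$-rows and the $\lambda$-rows over $n$ eliminates $z$, and gives $\sigma=\Pi\beta$ and the conditions above. Conversely, take $\beta^*$ and a multiplier $\hat\lambda$. A zero of $\mathcal M$ is given by $\sigma=\Pi\beta^*$, $\lambda_n=\hat\lambda$ and $z=\Pi_\perp\col(\kappa\beta_n^*,A_n\beta_n^*-d_n)_{n\in\mathcal N}$.
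\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_error}]
Let $\delta=\dist(\omega,\mathcal S)$, and let $\Delta$ denote differences from a nearest point of the closed set $\mathcal S$. The last block of $r$ bounds $\Pi_\perp\sigma$, and the average of its $\sigma$-rows is $\kappa\av(\sigma-\beta)$. Thus $e=\sigma-\Pi\beta$ satisfies $\|e\|\le(1+1/\kappa)\|r\|$, and $\Delta\sigma=\Pi\Delta\beta+e$.

In $\langle r,\Delta\omega\rangle$ the skew terms cancel, and the normal cone term is nonnegative. Also,
\[
\langle\Delta\sigma-\Delta\beta,\Delta\sigma\rangle=\langle(2\Pi-I)\Delta\beta,e\rangle+\|e\|^2 .
\]
Strong monotonicity of $F$ therefore gives
\[
\|r\|\delta\ge\nu\|\Delta\beta\|^2-(\Theta+\kappa)\|e\|\|\Delta\beta\|,
\]
so $\|\Delta\beta\|^2\le C\|r\|\delta$. It now suffices to prove
\begin{equation}\label{eq_hoffman}
\delta\le C(\|r\|+\|\Delta\beta\|),
\end{equation}
since the two inequalities together yield $\delta\le\Gamma\|r\|$.

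Form $\mathcal M_0$ from $\mathcal M$ by replacing each $f_n$ with its value at the equilibrium and appending the block $\beta-\beta^*$. Its graph is a finite union of polyhedra. Its zeros have $\beta=\beta^*$ and $\sigma=\Pi\beta^*$, so its zero set is $\mathcal S$. The set $\mathcal M_0(\omega)$ contains some $r'$ with $\|r'\|\le C(\|r\|+\|\Delta\beta\|)$. If $\|r'\|\le r_0$, Robinson's theorem gives \eqref{eq_hoffman}. Otherwise $\delta\le\hat\delta\|r'\|/r_0$, which gives it too.

In the two special cases, \eqref{eq_hoffman} can be read off directly. The rows containing $z$ have no normal cone, so they bound $\|\Delta z\|$ by $C(\|r\|+\|\Delta\beta\|)$. In the second case, the $\beta$-rows bound $\col(A_n^\top\Delta\lambda_n)_{n\in\mathcal N}$ in the same way. Together with $\|\Pi_\perp\Delta\lambda\|\le\|r\|$, this bounds $a\|\Pi\Delta\lambda\|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_step}]
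Let $\mathcal A(\omega)=(T(u)+E^\top z,-WEu)$. By \eqref{eq_M}, $T$ is monotone, and it is $(\Theta-1)$-Lipschitz. The mapping $(u,z)\mapsto(E^\top z,-WEu)$ is skew-adjoint in the $W$-inner product and has norm at most one. Hence $\mathcal A$ is monotone and $\Theta$-Lipschitz in this metric. The points $\tilde\omega^+$ and $\omega^+$ are the projections onto $U\times Z$ of $\omega-\tau\mathcal A(\tilde\omega)$ and $\omega-\tau\mathcal A(\tilde\omega^+)$.

Put $a=\|\omega-\tilde\omega^+\|_W$, $b=\|\omega-\tilde\omega\|_W$ and $b_+=\|\omega^+-\tilde\omega^+\|_W$. For $\omega^*\in\mathcal S$, monotonicity gives $\langle\mathcal A(\tilde\omega^+),\tilde\omega^+-\omega^*\rangle_W\ge0$. Adding the two projection inequalities, we obtain
\begin{align*}
\|\omega^+-\omega^*\|_W^2\le{}&\|\omega-\omega^*\|_W^2-a^2-b_+^2\\
&+2\tau\langle\mathcal A(\tilde\omega)-\mathcal A(\tilde\omega^+),\omega^+-\tilde\omega^+\rangle_W .
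\end{align*}
The last term is at most $\frac12(a+b)b_+\le\frac14a^2+\frac14b^2+\frac12b_+^2$. Therefore
\begin{equation}\label{eq_descent}
V_W^+\le V_W-\tfrac34a^2-\tfrac14b^2 .
\end{equation}
In particular, $\dist(\tilde\omega^+,\mathcal S)\le\sqrt{V_W}+a\le3\sqrt{V_W}$.

Let $h^2=a^2+b^2$. The vector $(\omega-\tilde\omega^+)/\tau+\mathcal A(\tilde\omega^+)-\mathcal A(\tilde\omega)$ lies in $\mathcal A(\tilde\omega^+)+\Nc_U(\tilde u^+)\times\{0\}$, and its $W$-norm is at most $\Theta(5a+b)\le6\Theta h$. Replacing its last block $-WE\tilde u^+$ by $-\Pi_\perp E\tilde u^+$ gives $r\in\mathcal M(\tilde\omega^+)$ with $\|r\|\le6\Theta h/\sqrt\vartheta$. By Lemma~\ref{lem_error}, $\dist_W(\omega,\mathcal S)\le a+6\Theta\Gamma h/\vartheta$. Hence $V_W\le(1+6\Theta\Gamma/\vartheta)^2h^2$, and \eqref{eq_descent} gives the result.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_cell}]
We use a separation argument, as in the S-procedure. Let $\psi(y)=\Psi_0(y,1)$ for $y\in\C$. The function $\Psi_\kappa$ is homogeneous and rotation invariant, and $\Psi_\kappa(\cdot,0)\ge0$. Hence $\Psi_\kappa\ge0$ if and only if
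\begin{equation}\label{eq_support}
\psi(y)\ge\kappa(\re y-1)\quad\text{for all }y .
\end{equation}
Let $\kappa_-$ be the supremum of $\psi(y)/(\re y-1)$ over $\re y<1$, and let $\kappa_+$ be its infimum over $\re y>1$. Since $\psi(0)=0$, we have $\kappa_-\ge0$.

Suppose $\kappa_-\le\kappa_+$. By continuity, \eqref{eq_support} holds with $\kappa=\kappa_-$. As \eqref{eq_M} fails, $\kappa_-=0$, and so $\psi\ge0$. The expansion $\psi(y)=\ell_0\re y-h_\Sigma|y|+O(|y|^2)$ then forces $\ell_0=h_\Sigma=0$. But then $\psi(y)\ge\nu_0|y|^2$, and \eqref{eq_support} holds with $\kappa=\nu_0$, a contradiction.

Thus $\kappa_+<\kappa_-$. There are then points $y_\pm$ with $\re y_\pm=1\pm a_\pm$, where $a_\pm>0$ are rational, such that $a_-\psi(y_+)+a_+\psi(y_-)<0$. Choose positive integers $m_\pm$ with $m_+/m_-$ slightly above $a_-/a_+$, so that
\[
m_+\psi(y_+)+m_-\psi(y_-)<0 .
\]
Scale them so that $m_0=m_+a_+-m_-a_-$ is a positive integer. Let $\xi$ consist of $2m_0$ zeros, followed by $m_\pm$ copies of each of $y_\pm$ and $\bar y_\pm$. Then $\av(\xi)=1$. Since $\psi(\bar y)=\psi(y)$, we get $D_0-D_1=\sum_n\psi(\xi_n)<0$. Finally, $\|\xi\|^2\ge m$ gives $D_0\ge m(\mu_0+\ell_0)>0$. The same proof works over $\R$.
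\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_embed}]
In both games $0\in K$, and the linear part of $F$ is $J=\diag(\mu_n)+\diag(\ell_n)\Pi$.

(i) We have $\mu_0I+\ell_0\Pi\succeq\nu_0I$, and $J$ differs from this matrix by at most $|\zeta|(g_\Sigma+h_\Sigma)\le\nu_0-\nu$ in norm. So the game is admissible. The same estimate for one cell gives $\re D(\zeta)\ge\nu\|\xi\|^2>0$. Repeating \eqref{eq_pole} in all cells, with the same multiplier, satisfies the optimality conditions. If a vector is identical in all cells, the Laplacian of $G_0$ acts on it as $L_c$ in each cell. Corresponding agents use the same coefficients, so the claim on the output follows by induction on the instructions.

(ii) Let $\Pi'$ be the orthogonal projector onto the indicator vector of the tail. The arms contain a fraction $2/R$ of the agents, so $\|\Pi-\Pi'\|=\sqrt{2/R}$. The matrix $\diag(\mu_n)+\diag(\ell_n)\Pi'$ is block diagonal. It equals $\diag(\mu_n)$ on the arms and $\mu_0I+\ell_0\Pi'$ on the tail, so its Hermitian part is at least $\nu_0I$. Since $|\ell_n|\le|\ell_0|+h_\Sigma$, the choice of $R$ makes $F$ $\nu$-strongly monotone.

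For a vector $y$ on one cell, let $\iota y$ equal $\pm v_jy$ on the $j$th cells of the two arms and zero on the tail. We have $v_0=0$, $v_{k+1}=v_k$ and $2v_j-v_{j-1}-v_{j+1}=s_kv_j$. The contributions of the two arms cancel at the hub. Hence
\[
L\,\iota y=\iota\big(L_c+ws_k\diag(1,0,\dots,0)\big)y .
\]
The constant terms of the game are the image under $\iota$ of those of the cell, and all projections are identity or zero maps. Thus every other instruction also commutes with $\iota$, and the claim follows by induction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_leja}]
We use the Remez inequality \cite[Section 5.1]{borwein}: a real polynomial of degree at most $n$ that is bounded by $1$ on a subset of $[a,b]$ of relative measure $p$ is bounded by $\exp(n\operatorname{arccosh}(2/p-1))$ on $[a,b]$. Applying it to $\re(e^{\mathrm i\phi}P)$ extends it to complex $P$.

The closed sets
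\[
\{s\in[a,b]\mid|P_t(s)|\le Ce^{(\theta+\delta/2)t}\text{ for all }t\}
\]
increase to $[a,b]$ as $C\to\infty$. For large $C$, their relative measure $p$ satisfies $d\operatorname{arccosh}(2/p-1)\le\delta/2$. Then $\max_{[a,b]}|P_t|\le Ce^{(\theta+\delta)t}$. The Bernstein--Walsh inequality $|P(s)|\le e^{\mathfrak g(s)\deg P}\max_{[a,b]}|P|$ \cite[Section 5.5]{ransford} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_pole}]
The cell makes at most $mt$ oracle calls in $t$ rounds. Let $Q_t(\zeta)$ be the product, over its resolvent calls, of the factors $(1+\tau\mu_n(\zeta))/(1+\tau\mu_0)$. For $|\zeta|\le1$, each factor has modulus in $[1-g_\Sigma/\mu_0,\,2]$, and the lower bound is positive. By induction on the calls, $Q_tE_t$ is a polynomial of degree at most $mt+1$. In particular, $E_t$ is holomorphic near the closed unit disc.

By hypothesis, $\chi(E_t(\zeta))\le\theta$ on that disc. Apply Lemma~\ref{lem_leja} to $Q_tE_t$ on $[0,1]$. It shows that the functions $t^{-1}\log|E_t|$ are bounded above on the disc, uniformly in $t$.

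Let $\varpi$ be the harmonic measure of the circle $|\zeta-\frac12|=\frac12$, seen from its interior point $\zeta^*$. Since $\log|E_t|$ is subharmonic,
\[
0=\frac1t\log|E_t(\zeta^*)|\le\int\frac1t\log|E_t|\,d\varpi .
\]
The circle passes through $0$, so its arc $\mathcal I$ within $|\zeta|\le\zeta_0$ has $\varpi(\mathcal I)>0$. The reverse Fatou lemma gives
\[
0\le\int\chi(E_t(\zeta))\,d\varpi\le\theta+\int_{\mathcal I}\chi(E_t(\zeta))\,d\varpi .
\]
Hence $\chi(E_t(\zeta))\ge-\theta/\varpi(\mathcal I)$ at some point of $\mathcal I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_bidding}]
Sufficiency follows from Lemma~\ref{lem_examples} and Theorem~\ref{thm_convergence}(i). Suppose that \eqref{eq_threshold} fails. By Lemmas~\ref{lem_examples} and \ref{lem_cell}, the constructions of Section V can be carried out over $\R$, with $e_{nj}=\pm1$.

Give agent $n$ of the cell its own parameter $\zeta_n\in[-1,1]$ in \eqref{eq_cell}. Then $D(\zeta)=D_0-\sum_n\zeta_n|\xi_n|\rho(\xi_n,1)$. Lemma~\ref{lem_embed} holds, with the same proof, with $\max_n|\zeta_n|$ in place of $|\zeta|$.

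Enlarge $R$ so that $\gamma^2/(N_0-1)<\mu_{\min}$. Every agent has $\mu_n\in[\mu_{\min},\mu_{\max}]$ and $\mu_n+\ell_n=\gamma^2$. Its mapping therefore has the form \eqref{eq_bidding} with $C_n(x)=a_nx^2+b_nx$, where $a_n>0$ and $b_n\in\R$. Since $\sum_nA_n=0$, the coupling constraint reads $\sum_nA_nx_n=0$. Thus the admissible games of Lemma~\ref{lem_embed} are bidding games.

Consider a stationary single-call method that converges linearly for all bidding games on $G_0$. On the cell with $s=0$, its state after $i$ blocks satisfies
\[
X^{i+1}=H(\zeta)X^i+\mathsf b,\qquad y^i=\mathsf c^\top X^i,
\]
where $X^0$, $\mathsf b$ and $\mathsf c$ do not depend on $\zeta$. Each agent obtains a single scalar from the oracle, and all do so in the same instruction. Hence $H(\zeta)=H_0+\sum_n\zeta_nH_n$, with each $H_n$ of rank at most one. For small $|\upsilon|$,
\begin{align*}
Y(\upsilon,\zeta)&:=(1-\upsilon)\sum_{i\ge0}y^i\upsilon^i\\
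&=\mathsf c^\top(I-\upsilon H(\zeta))^{-1}\big((1-\upsilon)X^0+\upsilon\mathsf b\big).
\end{align*}
By the matrix determinant lemma, $Y=P/Q$, where $P$ and $Q$ are polynomials in $(\upsilon,\zeta)$ that are affine in each $\zeta_n$. Cancel their common powers of $1-\upsilon$. The identity $QY=P$ holds throughout the disc of convergence of the series.

For $\zeta$ near $0$ we have $y^i\to1/D(\zeta)$. By Abel's theorem,
\[
Q(1,\zeta)=D(\zeta)P(1,\zeta)
\]
for these $\zeta$, and hence identically. After the cancellation, neither side is the zero polynomial. Choose $n$ with $\partial D/\partial\zeta_n\neq0$. Since $Q$ is affine in $\zeta_n$, the polynomial $P(1,\cdot)$ does not depend on $\zeta_n$.

The function $D$ vanishes at $\zeta^*\one$. Perturb the other coordinates of this point and solve $D=0$ for $\zeta_n$. This gives $\zeta^\circ\in(-1,1)^m$ with $D(\zeta^\circ)=0$ and $P(1,\zeta^\circ)\ne0$. At $(1,\zeta^\circ)$ we then have $Q=0$ and $\partial Q/\partial\zeta_n\ne0$. By the implicit function theorem, there are $\upsilon\in(0,1)$ and $\zeta\in(-1,1)^m$ with $Q(\upsilon,\zeta)=0\ne P(\upsilon,\zeta)$.

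For this $\zeta$, the series has radius of convergence less than one, so \eqref{eq_growth} holds. The rest of the proof of Theorem~\ref{thm_necessity}(i) gives exponential divergence on $(\mathcal G^1_\zeta,G_{1,s})$ for some $s\in(0,1/6]$.
\end{proof}

\end{document}
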